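# A short proof of perfect sampling from independent Metropolis–Hastings chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Corcoran and Tweedie showed that backward coupling of the independent Metropolis–Hastings chain returns an exact draw from the target density $\pi$, provided that the candidate density $q$ is positive and $\beta_0=\inf q/\pi>0$. They also showed that the coupling time is geometric with parameter $\beta_0$. We derive both statements, under the same assumptions, from a single change of variables. Given one scalar "level", each step of the chain resamples $\pi$ inside a fixed set. The proof needs no detailed balance, monotonicity, stationary comparison chain or passage to a limit. It also shows that the output is independent of all the levels, and hence of the coupling time.

*MSC:* 60J10; 60J22; 65C05

*Keywords:* Independence sampler; Backward coupling; Coupling from the past; Perfect sampling; Rejection sampling

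## 1. Introduction

### 1.1. Perfect sampling

Coupling from the past (Propp and Wilson, 1996) turns a Markov chain into an exact sampler. One fixes the random inputs at all negative times, and looks back until the state at time zero no longer depends on the starting point.

For the independent Metropolis–Hastings (IMH) chain this is easy to carry out when the candidate density $q$ is positive and $\beta_0=\inf q/\pi>0$. One looks back $T$ steps, to the most recent candidate that would be accepted from a state $l$ minimizing $q/\pi$, and then runs forward to time zero. The main result of Corcoran and Tweedie (2002, Theorem 2.2) is that the output has law $\pi$ and that $T$ is geometric with parameter $\beta_0$. The algorithm also appears in Murdoch and Green (1998, p. 493).

We know of three routes to this theorem. Write $P$ for the transition law of the chain.

(a) Corcoran and Tweedie prove that the chain is stochastically monotone and construct an upper process. They then apply the backward coupling theorem of Foss and Tweedie (1998).

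(b) The direct argument, in the manner of Propp and Wilson and of Murdoch and Green, obtains $\pi P=\pi$ from detailed balance and computes the probability of acceptance from $l$. It then compares the output with a stationary chain started at time $-n$, and lets $n\to\infty$.

(c) The candidate accepted from $l$ is a rejection sample, and so has law $\pi$ (Murdoch and Green, 1998; Murray, 2004; Wang, 2022). The remaining $T-1$ steps still need an argument, because they are conditioned on failing the test at $l$. One can split $P=\beta_0\pi+(1-\beta_0)R$, as in the mixture representation of Hobert and Robert (2004), and deduce $\pi R=\pi$ from $\pi P=\pi$.

Routes (b) and (c) are the simplest that we know, and they are already short. Each needs a proof of invariance, a separate calculation at $l$, and a further argument to join the two. We replace these three ingredients by one identity, equation (4) below. The law $P$ does not appear in our proof.

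### 1.2. Conditional resampling

Fix a set $S$ and consider the following move:

> If the current state lies in $S$, replace it by an independent draw from $\pi(\cdot\mid S)$. Otherwise leave it alone.

This is a Gibbs, or heat-bath, update. It preserves $\pi$, since
$$
\pi(A\setminus S)+\pi(S)\,\pi(A\mid S)=\pi(A). \tag{1}
$$
If $\pi(S)=0$, the move almost surely does nothing to a state with law $\pi$, and we read the second term as zero. If $S$ is the whole space, the move produces a draw from $\pi$ from any starting point.

We show that every IMH step is such a move, for a random set $S$, and that $T$ is the first step into the past at which $S$ is the whole space. Once the sets are given, the algorithm draws from $\pi$ and then makes finitely many moves that preserve $\pi$.

Section 2 contains the whole proof, followed by remarks on its sources. Section 3 gives an example. The Appendix, on which the proof does not depend, recovers the monotonicity of the chain and the optimality of the rate.

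## 2. Perfect sampling by conditional resampling

### 2.1. Levels of the IMH chain

Let $\pi$ and $q$ be probability densities with respect to a $\sigma$-finite measure $\mu$ on a measurable space $\mathsf X$, with $q>0$ everywhere. We use the same letters for the corresponding laws. Put
$$
\rho(x)=\frac{q(x)}{\pi(x)}\in(0,\infty],\qquad S_v=\{x:\rho(x)\ge v\},\quad 0<v\le\infty .
$$

One IMH step uses a candidate $Y\sim q$ and an independent variable $U$, uniform on $(0,1)$. The chain moves from $x$ to $Y$ if $U\le\alpha(x,Y)$, and otherwise stays at $x$. Here
$$
\alpha(x,y)=\begin{cases}\min\{1,\rho(x)/\rho(y)\}, & \rho(x)<\infty,\\ 1, & \rho(x)=\infty.\end{cases} \tag{2}
$$
Call $V=U\rho(Y)$ the *level* of the step. Since $0<U<1$, the acceptance rule reads
$$
x\text{ accepts }Y\iff V\le\rho(x)\iff x\in S_V. \tag{3}
$$

**Lemma 2.1.** *On $(0,\infty)$ the level $V$ has density $\pi(S_v)$. Given $V=v$, where $\pi(S_v)>0$, the candidate $Y$ has law $\pi(\cdot\mid S_v)$.*

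**Proof.** Given $Y=y$, the level is uniform on $(0,\rho(y))$ if $\pi(y)>0$, and is infinite if $\pi(y)=0$. So on $\mathsf X\times(0,\infty)$ the pair $(Y,V)$ has density
$$
q(y)\,\frac{\mathbb 1\{v\le\rho(y)\}}{\rho(y)}=\pi(y)\,\mathbb 1\{y\in S_v\} \tag{4}
$$
with respect to $\mu(\mathrm dy)\,\mathrm dv$. Integrating over $y$ gives $\pi(S_v)$, and dividing by this gives the conditional law. □

By (3) and the lemma, a step of level $v$ is the move of Section 1.2 with $S=S_v$. The level $v=\infty$ falls under the trivial case of that move, because $\pi(S_\infty)=0$.

### 2.2. The backward coupling algorithm

Assume now that
$$
\beta_0=\inf_{x\in\mathsf X}\rho(x)>0, \tag{5}
$$
and let $l$ be a state with $\rho(l)=\beta_0$. If the infimum is not attained, we follow Corcoran and Tweedie and adjoin a state $l$, of mass zero under $\pi$ and $q$, with $\alpha(l,y)=\beta_0\pi(y)/q(y)$. Setting $\rho(l)=\beta_0$ keeps (2) and (3) valid, so both cases are treated together.

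We call the transition from time $-n$ to time $-n+1$ *step $n$*. Its inputs $Y_n$ and $U_n$ are the $Q_{-n+1}$ and $\alpha_{-n}$ of Corcoran and Tweedie.

**IMH backward coupling algorithm**

1. Take independent copies $(Y_n,U_n)$, $n\ge1$, of $(Y,U)$.
2. For $n=1,2,\dots$, apply step $n$ to the lower state $l$ and to the upper state $Y_{n+1}$. Let $T$ be the first $n$ for which both accept $Y_n$.
3. Start from $l$ at time $-T$ and apply steps $T,T-1,\dots,1$, with the same inputs. Return the final state $X_0^l$.

Write $V_n=U_n\rho(Y_n)$ for the level of step $n$.

**Theorem 2.2.** *Suppose that $q>0$ everywhere and that (5) holds. Then*
$$
\mathsf P(T=n)=\beta_0(1-\beta_0)^{n-1},\qquad n\ge1,
$$
*and $X_0^l$ has law $\pi$. Moreover, $X_0^l$ is independent of $(V_n)_{n\ge1}$, and in particular of $T$.*

**Proof.** By (3), $l$ accepts $Y_n$ exactly when $V_n\le\beta_0$. In that case $S_{V_n}$ is the whole space, so the upper state accepts too. Hence
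$$
T=\min\{n\ge 1:V_n\le\beta_0\}.
$$
The levels are independent, and by Lemma 2.1 they have density $1$ on $(0,\beta_0]$. So $T$ is geometric with parameter $\beta_0$.

Now condition on all the levels. This fixes $T$ and the sets $S_{V_n}$. The candidates remain independent, because the pairs $(Y_n,V_n)$ are independent.

Step $T$ produces $Y_T$, which has law $\pi(\cdot\mid S_{V_T})=\pi$. For $n<T$, the state entering step $n$ is a function of $Y_{n+1},\dots,Y_T$, and so is independent of $Y_n$. Step $n$ is therefore the move of Section 1.2 with $S=S_{V_n}$, and preserves $\pi$ by (1).

Thus $X_0^l$ has conditional law $\pi$ given the levels, which proves the remaining assertions. □

**Remarks.** Identity (4) is the familiar device of sampling uniformly under a graph, which underlies rejection and slice sampling (see Robert and Casella, 2004). Here the graph is that of $q/\pi$, and the base measure is $\pi$.

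The closest earlier work that we know is by Shin, Pang and Jun (2026). They select, from $N$ candidates, the one with the largest score $\pi(Y_i)/(q(Y_i)U_i)$, which is $1/V_i$ in our notation. Their Proposition 1 gives the law of the selected candidate conditional on its score. The case $N=1$ is the conditional law in Lemma 2.1, so we do not claim that law as new. They also prove that their selection has the same marginal law as the last of $N$ states of an IMH chain started from $q$. Kurennoy, Yarullin and Reid (2026) prove this equality too, by processing a fixed pool of candidates in random order.

What we add is to apply the conditional law at every step, so that the chain itself becomes a sequence of moves of type (1). The backward search looks only at the levels, so it cannot bias those moves. We have not seen the theorem proved in this way.

The invariance of $\pi$ for the IMH chain was not assumed. It follows on averaging (1) over the level. The independence of $X_0^l$ from $T$ alone can also be obtained by route (c).

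## 3. Example: a geometric target

The first example of Corcoran and Tweedie has $\pi(k)=2\cdot3^{-k}$ and $q(k)=2^{-k}$ for $k=1,2,\dots$. Here $\rho(k)=\frac12(\frac32)^k$ is increasing, so $l=1$ and $\beta_0=\frac34$. The set $S_V$ is a tail $\{M,M+1,\dots\}$, and Lemma 2.1 gives $\mathsf P(M=1)=\frac34$ and
$$
\mathsf P(M=m)=\bigl(\rho(m)-\rho(m-1)\bigr)\,3^{-(m-1)}=2^{-m-1},\qquad m\ge2 .
$$

Given $M=m$, the candidate is distributed as $m-1+G$ with $G\sim\pi$. A step therefore leaves the states below $m$ alone, and replaces any other state by $m-1+G$. In this example, (1) is the lack of memory of the geometric law. The algorithm looks back to the most recent step with $M=1$, which draws from $\pi$ itself.

## Appendix A. Monotonicity and optimality of the rate

Corcoran and Tweedie also show that the chain is monotone (their Theorem 2.1), and observe that the rate $\beta_0$ is best possible. Both facts follow from (3), Lemma 2.1 and the inequality $V\le\rho(Y)$. We keep the assumptions of Section 2.1.

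**Proposition A.1.** *If $\rho(x)\le\rho(x')$, then $P(x,S_v)\le P(x',S_v)$ for every $v$.*

**Proof.** Apply the same step to $x$ and $x'$. If both accept or both reject, the order of their values of $\rho$ is kept. Otherwise, by (3), only $x'$ accepts, and then $\rho(x)<V\le\rho(Y)$. So the order is kept in every case. □

Now consider any representation of $P$ by independent, identically distributed random maps. Call $T^*$ a *vertical* backward coupling time if, on $\{T^*\le n\}$, the paths started at time $-n$ from all states of $\mathsf X$ agree at time zero.

The next bound is not new in substance. Wang (2022) found the exact convergence rate of the chain, and Deligiannidis et al. (2024) showed that coupling with common inputs is maximal.

**Proposition A.2.** *Suppose that (5) holds, and that $\mathsf X$ has at least two points and measurable singletons. Then every vertical backward coupling time satisfies*
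$$
\mathsf P(T^*>n)\ge(1-\beta_0)^n=\mathsf P(T>n),\qquad n\ge1 .
$$

**Proof.** Take distinct states $x,x'\in\mathsf X$, labelled so that $r=\rho(x)\le\rho(x')$. Run IMH paths from both for $n$ steps, with common inputs.

If all $n$ levels exceed $r$, the first path stays at $x$. The second cannot reach $x$, because every candidate has $\rho(Y_i)\ge V_i>r$.

Otherwise, consider the first step whose level is at most $r$. Just before it, the first path is at $x$, and the second is at $x'$ or at an earlier candidate. Both are thus at states with $\rho\ge r$, so both accept, and they agree from then on.

It follows that
$$
P^n(x,\{x\})-P^n(x',\{x\})=\mathsf P(V>r)^n\ge\max\{1-r,0\}^n,
$$
where the inequality holds because the density of $V$ is at most $1$. In any representation of $P$, the left side is at most the probability that the paths from $x$ and $x'$ differ after $n$ steps. It is therefore at most $\mathsf P(T^*>n)$. Finally, choose the pair so that $r$ equals or approaches $\beta_0$. □
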